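# Precision versus Workload in Global Mode-Switching Optimization of Smooth Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper concerns the work needed to compute a globally $\epsilon$-optimal mode schedule for a nonlinear switched system in $R^n$, on a fixed horizon and without state constraints. The standard error bounds for grid-based dynamic programming call for at least order $\epsilon^{-n}$ nodes. We present a deterministic algorithm that needs work $O(\epsilon^{-n/2-O(n/\log n)})$ when the number of modes is fixed and the data have bounded derivatives up to an order logarithmic in $n$. It also approximates the optimal cost on a whole cube of initial states. No convexity, controllability, or bound on the number of switchings is assumed. With only two bounded derivatives and any fixed number of modes, the work is $O(\epsilon^{-3n/4-8})$. Conversely, under the Strong Exponential Time Hypothesis, no deterministic algorithm has an exponent below $n/2-1$ for $n\ge3$, even for two polynomial modes, one initial state, and any prescribed number of bounded derivatives. All multiplicative constants depend on the dimension, the number of modes, and the derivative bounds.**

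## I. Introduction

Consider the switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$

where $x\in R^n$ and the mode $v$ belongs to $V=\{1,\dots,m\}$, $m\ge2$. A *schedule* $\sigma$ is a function from $[0,1]$ to $V$ with finitely many switchings. Its cost, and the optimal cost, are

$$J(x_0,\sigma)=\int_0^1L(x)\,dt,\qquad J^*(x_0)=\inf_\sigma J(x_0,\sigma). \tag{2}$$

The infimum need not be attained, since optimal motions may slide. We write $X_r=[-r,r]^n$ and consider initial states in $X_1$.

*Assumption 1:* For some $k\ge2$, the functions $f(\cdot,v)$ and $L$ are $C^k$ on $X_5$. On that cube their partial derivatives of orders $0,\dots,k$ are bounded by $M$, and the components of $f$ are bounded by $1$.

The numerical values are a normalization. Any finite-horizon problem with $C^k$ data and uniformly bounded trajectories takes this form after a cut-off and a change of scale.

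Wardi, Egerstedt, and Twu [19] address the balance between precision and workload in this problem. They add a grid-refinement rule to the descent method of [18], and they note that integration errors do not depend on the length of a schedule if the grid contains its switching times. Like the methods of [7], [17], their algorithm seeks stationary schedules. We ask what the best possible balance is for the minimization problem (2) itself: for which exponents $\Gamma$ does work $O(\epsilon^{-\Gamma})$ suffice to come within $\epsilon$ of $J^*$?

Global methods include moment relaxations [10], semi-Lagrangian schemes [11], and max-plus methods [3], [12]. The general error bounds in [3], [11] contain the ratio of the space step to the time step. They therefore require at least order $\epsilon^{-n}$ nodes, even with high-order time stepping. Better bounds hold under further regularity assumptions on the solution [4], which a switched system need not satisfy. On the negative side, [9] bounds the number of evaluations needed in stochastic problems with Lipschitz data, and [20] proves NP-hardness for discrete-time switched linear systems of unbounded dimension. Neither result determines the exponent for (2).

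There is a known reason to hope for the exponent $n/2$. The function $J^*$ is semiconcave, so it is within $\epsilon$ of a minimum of $O(\epsilon^{-n/2})$ paraboloids with a common Hessian. For a fixed Hessian this count is sharp in general [13]. Three obstacles arise in computing such a representation.

- Dynamic programming must repeatedly prune its list of paraboloids. If it does so $1/\epsilon$ times, each pruning must be accurate to $\epsilon^2$, and the list has size $\epsilon^{-n}$.
- Comparing every paraboloid with every test point squares the workload.
- A nonlinear flow does not carry paraboloids to paraboloids.

We overcome the first obstacle by separating a fine switching grid from a much coarser pruning grid, and the second by a method from computational geometry. For the third, we propagate states and costates and attach two curvatures to the same list. One gives an approximate supersolution of the dynamic programming equation, the other gives an approximate subsolution, and the two coincide at the initial time.

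Under Assumption 1, this yields both of the exponents

$$\frac n2\Big(1+\frac1k\Big)+5m^k\qquad\text{and}\qquad\frac{3n}4+8$$

(Theorem 1). For fixed $m$ and $k=\lfloor\frac12\log_mn\rfloor$, the first is $n/2+O(n/\log n)$. Under the Strong Exponential Time Hypothesis (SETH), no exponent below $n/2-1$ is possible for $n\ge3$, whatever the value of $k$ (Theorem 2). Thus, under SETH, the best exponent for smooth systems with a fixed number of modes is asymptotic to $n/2$. We know of no earlier bound for this class whose coefficient of $n$ is less than one. The results are asymptotic: the constants are large, and our exponents fall below $n$ only in high dimensions.

Section II fixes the notation and recalls known results. Section III develops the algorithm, Section IV constructs the hard examples, and Section V concludes the paper.

## II. Problem Formulation and Established Results

*Work* means bit operations on a random-access machine. A call that returns $f(x,v)$ and $L(x)$ to $O(\log(1/\epsilon))$ bits counts as one operation. The letter $C$ denotes constants that depend only on $n,m,k,M$. The notation $\tilde O$ hides such constants and powers of logarithms, and $|\cdot|$ is the Euclidean norm.

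The precision is controlled by one integer $S$, always taken larger than a suitable constant. Define

$$\rho=1/S,\qquad H=S^k,\qquad\eta=\rho/H=\rho^{k+1},\qquad E=\lceil\eta^{-1/2}\rceil .$$

A *block* $\theta$ is a schedule on an interval of length $|\theta|\le\rho$, possibly zero. Let $\Phi_\theta(x)$ be the state reached from $x$ under $\theta$, and let $\ell_\theta(x)$ be the cost incurred. No coordinate of the state moves by more than $|\theta|$. By the variational equations and Gronwall's inequality, there is a constant $a$ such that, on $X_4$,

$$\|D\Phi_\theta-I\|,\ \ \|D^2\Phi_\theta\|,\ \ |\ell_\theta|,\ \ |\nabla\ell_\theta|,\ \ \|D^2\ell_\theta\|\ \le\ a\rho. \tag{3}$$

This constant does not depend on the number of switchings.

Given a block of length $\rho$, rescale its time interval to $[0,1]$ and let $u_i$ be the indicator function of mode $i$. For words $w$ over $V$, define the iterated integrals

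$$I_\emptyset=1,\qquad I_{wi}(s)=\int_0^sI_w(\tau)u_i(\tau)\,d\tau. \tag{4}$$

They take values in $[0,1]$ and are $1$-Lipschitz. The number of words of lengths $1,\dots,k$ is $D=m+\dots+m^k\le2m^k-2$.

*Fact 1 (Chen–Fliess expansion; see [14]):* There are functions $F_w$, bounded by $C$ and independent of the block, such that for $x\in X_2$ and $|\theta|=\rho$,

$$\Big|(\Phi_\theta(x),\ell_\theta(x))-(x,0)-\sum_{1\le|w|\le k}\rho^{|w|}I_w(1)F_w(x)\Big|\le C\eta .$$
□

This follows from $k+1$ applications of the fundamental theorem of calculus, and it uses derivatives of the data up to order $k$.

We call two blocks of length $\rho$ *close* if their maps $(\Phi,\ell)$ differ by at most $C\eta$ on $X_2$. By Fact 1, this holds whenever their integrals $I_w(1)$, $|w|\le k$, differ by at most $C/H$.

We will integrate the state, costate, and cost-to-go equations

$$\dot x=f(x,v),\qquad\dot p=-\Big(\frac{\partial f}{\partial x}(x,v)\Big)^Tp-\nabla L(x),\qquad\dot c=-L(x). \tag{5}$$

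*Fact 2 (Euler's method; cf. Section III of [19]):* Consider a solution of (5) on an interval of length $\tau\le1$, with $x\in X_4$ and $|p|\le C$. Euler's method with step $\eta$, run in either direction on a grid containing all switching times, has error at most $C\tau\eta$. □

The bound is unchanged if derivatives are replaced by difference quotients and $O(\log S)$ bits are carried.

SETH asserts that for every $\delta>0$ there is a clause width for which satisfiability of formulas in conjunctive normal form with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

*Fact 3 (Abboud, Bringmann, Hermelin, and Shabtay [1]):* Assume SETH, and let $\delta>0$. No algorithm decides, in time $T^{1-\delta}K^{O(1)}$, whether some subset of $K$ given positive integers sums to a given target $T$. □

## III. Implementable Algorithm

We first construct a finite library of blocks, which does not depend on $f$ or $L$. Part (a) below uses sum-up rounding [16]. Part (b) applies Carathéodory's theorem to the semigroup studied in [2].

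*Lemma 1:* In each of the following cases one can compute a set $\Theta$ of blocks, whose lengths and switching times are multiples of $\eta$, with this property: every block of length $\rho$ is close to a concatenation of exactly $\nu$ members of $\Theta$ of total length $\rho$.

(a) $\nu=1$ and $|\Theta|\le CH^{2D}$. All members have length $\rho$, and the work is $\tilde O(H^{2D+2})$.

(b) $k=2$ and $\nu=m^2$. The set $\Theta$ consists of the single-mode blocks of lengths $0,\eta,\dots,\rho$.

*Proof:* (a) Divide the rescaled interval $[0,1]$ into $H$ equal cells. We first replace $u$ by a control $\tilde u$ that is constant on each cell. At a grid point $s$, let $d_i=H\int_0^s(u_i-\tilde u_i)$. On the next cell use a mode that maximizes $d_i+H\int_{\rm cell}u_i$.

These $m$ numbers sum to one, so their maximum is positive. By induction every $d_i$ exceeds $-1$, and since $\sum_id_i=0$, also $d_i<m$. Hence $|\int_0^s(u_i-\tilde u_i)|\le(m+1)/H$ for all $s$. Now

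$$I_{wi}(s)-\tilde I_{wi}(s)=\int_0^s(I_w-\tilde I_w)\tilde u_i+\int_0^sI_w(u_i-\tilde u_i).$$

Integration by parts in the last term, and induction on $|w|$, give $|I_w-\tilde I_w|\le C/H$ for $|w|\le k$.

Next we build lists $T_0,\dots,T_H$ of mode strings, starting with the empty string. To obtain $T_r$, extend each member of $T_{r-1}$ by each mode. Partition $[0,1]^D$ into cubes of side $H^{-2}$. Among the extensions whose vectors $(I_w(r/H))_w$ lie in the same cube, retain only one.

Equations (4) form a linear differential system with bounded coefficients. Replacing a prefix of a string by another prefix from the same cube therefore changes the final integrals by at most $CH^{-2}$. Doing so for $r=1,\dots,H$ turns any string into a member of $T_H$, with total change at most $C/H$. Let $\Theta=T_H$.

Each list has at most $CH^{2D}$ strings, of length at most $H$. The integrals at grid points are multiples of $1/(k!H^k)$, so they can be updated exactly with $O(\log H)$ bits. This gives the work bound.

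(b) Write $I_w$ for $I_w(1)$. Fix a mode $i$ and vary only the durations of its occurrences. The $m$ quantities $I_i$ and $I_{ij}$, $j\ne i$, are linear in these durations. By Carathéodory's theorem for cones, the same values are attained by nonnegative durations of which at most $m$ are positive.

This change preserves $I_{ii}=I_i^2/2$, $I_{ji}=I_iI_j-I_{ij}$, all integrals not involving $i$, and the total length. Treating the modes in turn leaves at most $m^2$ pieces. Rounding their endpoints to multiples of $1/H$ changes each integral by at most $C/H$. Finally, add pieces of length zero until there are exactly $m^2$. ■

A *jet* is a triple $q=(z,p,c)\in R^n\times R^n\times R$. For a curvature $\kappa$, it defines the paraboloid

$$q^\kappa(x)=c+p\cdot(x-z)+\kappa|x-z|^2 .$$

The *pull-back* $\theta^*q=(z',p',c')$ is obtained by integrating (5) backward over the block $\theta$ from the terminal value $(z,p,c)$. Equivalently,

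$$\Phi_\theta(z')=z,\qquad p'=D\Phi_\theta(z')^Tp+\nabla\ell_\theta(z'),\qquad c'=c+\ell_\theta(z'). \tag{6}$$

Set $\bar p=e^{(a+2)\nu}$, and fix an integer $\beta\ge a(1+\bar p)+2a+a^2$.

*Lemma 2:* Let $q=(z,p,c)$ with $z\in X_{7/2}$ and $|p|\le\bar p$. For $\kappa\ge0$, put $\kappa_\pm=\kappa\pm\beta\rho(1+\kappa)$. Then, for every block $\theta$ and every $x\in X_4$,

$$(\theta^*q)^{\kappa_-}(x)\ \le\ \ell_\theta(x)+q^\kappa(\Phi_\theta(x))\ \le\ (\theta^*q)^{\kappa_+}(x). \tag{7}$$

*Proof:* We have $z'\in X_4$. Let $d=x-z'$. By (3), (6), and Taylor's theorem,

$$\big|\ell_\theta(x)+c+p\cdot(\Phi_\theta(x)-z)-c'-p'\cdot d\big|\le a(1+\bar p)\rho|d|^2 .$$

Also $|\Phi_\theta(x)-z-d|\le a\rho|d|$, and hence

$$\big|\,|\Phi_\theta(x)-z|^2-|d|^2\big|\le(2a+a^2)\rho|d|^2 .$$

The middle term of (7) therefore differs from $(\theta^*q)^\kappa(x)$ by at most $\beta\rho(1+\kappa)|d|^2$. ■

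We turn to pruning. Let $Q$ be a finite set of jets, $\pi$ a probability vector on $Q$, and $\gamma\ge0$. The corresponding *$\gamma$-average* is the jet $\bar q$ obtained by averaging $z$, $p$, and $q^\gamma(0)$ with weights $\pi$. Since

$$q^\gamma(x)=\gamma|x|^2+(p-2\gamma z)\cdot x+q^\gamma(0), \tag{8}$$

we have $\bar q^\gamma=\sum_q\pi_qq^\gamma$. Moreover, $q^\alpha(x)=q^\gamma(x)-(\gamma-\alpha)|x-z|^2$, so Jensen's inequality gives

$$\bar q^\alpha(x)\ \ge\ \sum_q\pi_qq^\alpha(x)\ \ge\ \min_{q\in Q}q^\alpha(x)\qquad\text{for all }\alpha\le\gamma. \tag{9}$$

The next lemma adapts the nearest-point construction of Bronshteyn and Ivanov [6]. Nearly optimal algorithms for the underlying geometric problem are due to Chan [8] and to Arya, da Fonseca, and Mount [5]. We prove a version with averages and an explicit count of bit operations. As in [8] the computation is algebraic, and the repeated modular reduction is that of Kedlaya and Umans [15].

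*Lemma 3:* Fix a constant $A$, on which the other constants in this lemma may depend. Let $0\le\gamma\le A$, and let $Q$ consist of $N\le E^A$ jets with components bounded by $A$. There is a set $P$ of at most $CE^{n+1}$ $\gamma$-averages of $Q$ such that

$$\min_{q\in P}q^\gamma(x)\le\min_{q\in Q}q^\gamma(x)+C\eta\qquad\text{for all }x\in X_2. \tag{10}$$

Its members can be computed to within $\eta$ with total work $\tilde O(E^4N+E^{n+7})$.

*Proof:* We first define the weights. Let $b_q=(p-2\gamma z,\,q^\gamma(0))+b_0\in R^{n+1}$. Here the fixed vector $b_0$ is chosen so that all coordinates lie in $[3,A'-3]$, for an integer $A'\le C$. Choose integer vectors $B_q$ with $|B_q-E^2b_q|_\infty\le1$, and put $\hat b_q=B_q/E^2$.

For $Y\in\{0,\dots,A'E\}^{n+1}$, define

$$h_q=h_0-\lfloor|B_q|^2/E\rfloor,\qquad g_q(Y)=h_q+2B_q\cdot Y,\qquad\pi_q(Y)=\frac{2^{g_q(Y)}}{\sum_{q'}2^{g_{q'}(Y)}},$$

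where the integer $h_0\le CE^3$ makes every $h_q$ nonnegative. Let $P$ consist of the $\gamma$-averages with weights $\pi(Y)$.

We next prove (10). The entropy of $\pi(Y)$ is at most $\log_2N$, so $\sum_q\pi_qg_q\ge\max_qg_q-\log_2N$. Put $y=Y/E$. Up to a term independent of $q$ and an error in $[0,1)$, $g_q(Y)$ equals $-E^3|\hat b_q-y|^2$. By convexity,

$$\Big|\sum_q\pi_q\hat b_q-y\Big|^2\le\min_q|\hat b_q-y|^2+\frac{1+\log_2N}{E^3}\le\min_q|\hat b_q-y|^2+C\eta. \tag{11}$$

Fix $x\in X_2$ and $q_*\in Q$, and let $\xi=(x,1)$. Since $\hat b_{q_*}-\xi\in[0,A']^{n+1}$, there is a $Y$ for which $y=\hat b_{q_*}-\xi+e$ with $|e|\le C/E$. Put $d=\sum_q\pi_q\hat b_q-\hat b_{q_*}$. Then (11) gives $|d+\xi-e|^2\le|\xi-e|^2+C\eta$, and hence

$$2d\cdot\xi\le2d\cdot e-|d|^2+C\eta\le|e|^2+C\eta\le C\eta .$$

By (8), and since $|\hat b_q-b_q|\le C\eta$, this average satisfies $\bar q^\gamma(x)\le q_*^\gamma(x)+C\eta$. This proves (10).

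It remains to compute the averages. After shifting, scaling, and rounding the quantities to be averaged, it suffices to compute

$$Z(Y)=\sum_qt_q2^{g_q(Y)}\quad\text{for all }Y,$$

for a constant number of families $(t_q)$ of nonnegative integers with $O(\log E)$ bits, including $t_q\equiv1$.

We use Chebyshev's estimate that the logarithm of the product of the primes up to $r$ grows linearly in $r$. As $Z(Y)<2^{CE^3}$, this integer is determined by its residues modulo the primes $r\le CE^3$. For such a prime, let $s_q$ and $u_{q,i}$ be the residues in $\{0,\dots,r-1\}$ of $t_q2^{h_q}$ and $4^{B_{q,i}}$. With $0^0=1$, the integer

$$Z_r(Y)=\sum_qs_q\prod_{i=1}^{n+1}u_{q,i}^{Y_i}$$

is congruent to $Z(Y)$ modulo $r$ and is less than $2^{CE\log E}$. It is in turn determined by its residues modulo the primes $r'\le CE\log E$.

For a pair $(r,r')$, group the jets by the residue of the vector $u_q$ modulo $r'$, and add the numbers $s_q$ within each group. This produces an array $G(u)$ with $(r')^{n+1}$ entries, and

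$$Z_r(Y)\equiv\sum_uG(u)\prod_iu_i^{Y_i}\pmod{r'} .$$

Evaluate the right side for all $Y$ by summing over one coordinate of $u$ at a time. Every intermediate array has $\tilde O(E^{n+1})$ entries, each a sum of $r'$ terms. One pair of primes thus costs $\tilde O(N+E^{n+2})$, and there are $\tilde O(E^4)$ pairs. Chinese remaindering and division, with quadratic-time arithmetic, add $\tilde O(E^6)$ for each $Y$. ■

We can now state the algorithm. It has $R=\nu S$ stages and uses two sequences of curvatures,

$$1+\alpha_j=(1+\beta\rho)^{R-j},\qquad1+\gamma_j=(1+\beta\rho)^R(1-\beta\rho)^{-j},\qquad0\le j\le R.$$

Taking $S\ge2\beta$, we have

$$\alpha_R=0,\qquad\alpha_0=\gamma_0,\qquad0\le\alpha_j\le\gamma_j\le e^{3\beta\nu}. \tag{12}$$

In the notation of Lemma 2, $\alpha_j=(\alpha_{j+1})_+$ and $\gamma_j=(\gamma_{j+1})_-$.

For each stage $j$ and time $t\in\{0,\eta,\dots,1\}$, the algorithm stores a set of jets $P_{j,t}$. Sets that are not assigned, including those with $t>1$, are empty. With $\min\emptyset=\infty$, define

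$$U_{j,t}(x)=\min_{q\in P_{j,t}}q^{\alpha_j}(x),\qquad\bar U_{j,t}(x)=\min_{q\in P_{j,t}}q^{\gamma_j}(x).$$

*Algorithm 1:*

*Step 0:* Compute a library $\Theta$ from Lemma 1. Set $P_{R,1}=\{(z,0,0):z\in X_2,\ Ez\in\mathbb Z^n\}$ and $j=R-1$.

*Step 1:* For each $t$, form the set $Q_{j,t}$ of pull-backs $\theta^*q$ with $\theta\in\Theta$ and $q\in P_{j+1,t+|\theta|}$, each computed to within $\eta$.

*Step 2:* For each nonempty $Q_{j,t}$, compute $P_{j,t}$ by Lemma 3 with $\gamma=\gamma_j$. If $j>0$, set $j=j-1$ and go to Step 1.

*Step 3:* Output $U_{0,0}$ as a list of paraboloids.

*Step 4:* Given $x_0\in X_1$, start with $x=x_0$ and $t=0$. For $j=0,\dots,R-1$, choose $\theta\in\Theta$ that minimizes $\ell_\theta(x)+U_{j+1,t+|\theta|}(\Phi_\theta(x))$ to within $C\eta$. Append it to the schedule, and advance $x$ and $t$. Output the resulting schedule $\hat\sigma$.

*Proposition 1:* All jets in Algorithm 1 satisfy $z\in X_{7/2}$, $|p|\le\bar p$, and $|c|\le C$. For $j<R$ and $x\in X_{1+t}$,

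$$\bar U_{j,t}(x)\le\min_{\theta\in\Theta}\big[\ell_\theta(x)+\bar U_{j+1,t+|\theta|}(\Phi_\theta(x))\big]+C\eta, \tag{13}$$

$$U_{j,t}(x)\ge\min_{\theta\in\Theta}\big[\ell_\theta(x)+U_{j+1,t+|\theta|}(\Phi_\theta(x))\big]-C\eta. \tag{14}$$

*Proof:* A stage consists of a pull-back, an average, and two errors of size at most $\eta$. By backward induction, the points $z$ at $(j,t)$ lie in $X_r$ with

$$r=3-t+2(R-j)\eta\le3+2\nu\rho^k\le7/2 .$$

By (3) and (6), one stage multiplies the largest value of $1+|p|$ by at most $1+(a+2)\rho$. Hence $|p|\le\bar p$.

Next, a pull-back changes $z$, $p$, and $c$ by at most $C\rho$, and $|\gamma_j-\gamma_{j+1}|\le C\rho$. Averaging does not increase the largest value of $|q^{\gamma_j}(0)|$. That value therefore grows by at most $C\rho$ per stage. It is bounded at stage $R$, so it stays bounded, and so does $c$.

Thus Lemmas 2 and 3 apply throughout with uniform constants. An error $\eta$ in a jet changes its paraboloids on $X_2$ by at most $C\eta$. Inequality (13) follows from (10) and the left inequality in (7), with $\kappa=\gamma_{j+1}$. Inequality (14) follows from (9), since $\alpha_j\le\gamma_j$, and the right inequality in (7), with $\kappa=\alpha_{j+1}$. ■

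*Theorem 1:* Suppose that Assumption 1 holds, and let $0<\epsilon\le1/2$. For a suitable $S$, Algorithm 1 satisfies

$$\sup_{x\in X_1}|U_{0,0}(x)-J^*(x)|\le\epsilon,\qquad J(x_0,\hat\sigma)\le J^*(x_0)+\epsilon .$$

Its work is at most $C\epsilon^{-\Gamma}$, where $C$ depends only on $n,m,k,M$, and

(a) $\Gamma=\frac n2\big(1+\frac1k\big)+5m^k$ with the library of Lemma 1(a);

(b) $\Gamma=\frac{3n}4+8$ with $k=2$ and the library of Lemma 1(b).

*Proof:* By Proposition 1 and (12), each finite $U_{j,t}$ or $\bar U_{j,t}$ is $C$-Lipschitz on $X_2$. On that cube we also have $U_{R,1}=0$ and $\bar U_{R,1}\le C\eta$.

Let $\sigma$ be any schedule and $x_0\in X_1$. Cut $\sigma$ into blocks $\theta_0,\dots,\theta_{S-1}$ of length $\rho$, and let $x_i$ be the state at time $i\rho$. Apply (13) $\nu$ times, starting from $x_i$, along a concatenation close to $\theta_i$. Backward induction on $i$ shows that $P_{\nu i,i\rho}$ is nonempty, and the Lipschitz bound gives

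$$\bar U_{\nu i,i\rho}(x_i)\le\ell_{\theta_i}(x_i)+\bar U_{\nu(i+1),(i+1)\rho}(x_{i+1})+C\eta .$$

Sum over $i$ and take the infimum over $\sigma$. Since $S\eta=\rho^k$,

$$\bar U_{0,0}(x_0)\le J^*(x_0)+C\rho^k. \tag{15}$$

In Step 4, Fact 2 gives the current state, and the outcome of each candidate block, to within $C\eta$. By the Lipschitz bound, the required approximate minimizers can therefore be found. Inequality (14) shows that every minimum is finite, so the procedure ends at $(R,1)$. Summing (14) along $\hat\sigma$ gives

$$J(x_0,\hat\sigma)\le U_{0,0}(x_0)+C\rho^k. \tag{16}$$

Now $U_{0,0}=\bar U_{0,0}$, because $\alpha_0=\gamma_0$, and $J^*(x_0)\le J(x_0,\hat\sigma)$. Hence (15) and (16) give both error bounds with $S=\lceil C\epsilon^{-1/k}\rceil$.

For this choice,

$$S\le C\epsilon^{-1/2},\qquad H\le C\epsilon^{-1},\qquad E\le C\epsilon^{-(k+1)/(2k)}\le C\epsilon^{-3/4}.$$

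By Fact 2, at most $H\le E^2$ Euler steps compute a pull-back with error $C\rho\eta\le\eta$. Each $Q_{j,t}$ has at most $CE^{n+1}|\Theta|$ members. By Lemma 3, each pair $(j,t)$ with nonempty $Q_{j,t}$ therefore costs

$$\tilde O\big(E^{n+5}|\Theta|+E^{n+7}\big).$$

In case (a), only the $S$ pairs with $t=j\rho$ occur. The total is $\tilde O(E^n\epsilon^{-2D-17/4})$, and $2D+17/4<5m^k$.

In case (b), there are at most $CSE^2$ pairs, and $|\Theta|\le CE^2$. The total is $\tilde O(SE^{n+9})=\tilde O(\epsilon^{-3n/4-29/4})$.

These totals also cover Steps 0 and 4. The slack in the exponents absorbs the logarithms. ■

## IV. Hard Examples

Additional derivatives reduce the coefficient of $n$ in Theorem 1(a), but only toward $1/2$. This limit is not explained by the number of function evaluations: $O(\epsilon^{-n/k})$ samples determine $C^k$ data, and hence $J^*$, to within $O(\epsilon)$. The following examples show a computational obstruction. They are given explicitly, as dense lists of rational polynomial coefficients.

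*Theorem 2:* Assume SETH. Fix $n\ge3$, $k\ge2$, and $0\le\Gamma<n/2-1$. Consider two-mode systems in $R^n$ with polynomial $f$ and $L$, of unrestricted degree, that satisfy Assumption 1 with $M=1$. No deterministic algorithm computes $J^*(0)$ to within $\epsilon$ for all such systems in time $\epsilon^{-\Gamma}s^{O(1)}$, where $s$ is the length of the input.

*Proof:* Put $d=n-2$. Take a Subset Sum instance with target $T$ and $K$ items, which we may assume are at most $T$. Let $B$ be the least integer with $B^d>T$. Write the items and the target in base $B$, as digit vectors $a_1,\dots,a_K,b\in\{0,\dots,B-1\}^d$.

A subset with indicator vector $\chi$ sums to $T$ if and only if there are carries $c_1,\dots,c_{d-1}\in\{0,\dots,K\}$, with $c_0=c_d=0$, such that

$$\sum_i\chi_ia_{i,l}=b_l+Bc_l-c_{l-1},\qquad l=1,\dots,d.$$

Enumerate the carries and substitute $\varsigma_i=2\chi_i-1$. This leaves $(K+1)^{d-1}$ questions of the following form: given $a_0\in\mathbb Z^d$ with $|a_0|_\infty\le5KB$, are there signs $\varsigma_i=\pm1$ such that

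$$a_0+\sum_{i=1}^K\varsigma_ia_i=0\,? \tag{17}$$

Let $N=K+\lceil\log_2B\rceil$. We may assume that $N$ is large, since only finitely many instances have bounded $N$.

We encode (17) using one time window for each sign, and a last window for testing the sum. Let $h=1/(4K+4)$ and $t_i=(4i-2)h$, and put $W_i=[t_i-h/4,\,t_i+h/4]$ for $i=1,\dots,K+1$. Define the polynomials

$$\psi_i(\tau)=\frac1Z\Big(1-\frac{(\tau-t_i)^2}{36}\Big)^{N^4},\qquad Z=\int_{-h/4}^{h/4}\Big(1-\frac{\tau^2}{36}\Big)^{N^4}d\tau .$$

Then $\int_{W_i}\psi_i=1$. Since $h\ge1/(4N)$, the interval of integration contains $[-N^{-2},N^{-2}]$, and Bernoulli's inequality gives $Z\ge N^{-2}$. On $[-5,5]$ the functions $\psi_i$ are nonnegative, their derivatives up to order $k$ are bounded by $N^{O(1)}$, and

$$\psi_i(\tau)\le N^2e^{-N^2/9216}\qquad\text{for }\tau\notin W_i. \tag{18}$$

The state is $(\tau,y,z)\in R\times R\times R^d$, initially zero. For $v\in\{1,2\}$, define

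$$\dot\tau=1,\qquad\dot y=(-1)^v,\qquad\dot z=\frac\lambda B\,\frac yh\sum_{i=1}^K\psi_i(\tau)a_i,$$

$$L=\lambda\sum_{i=1}^K\psi_i(\tau)\Big(\frac{y^2}{h^2}-1\Big)^2+\lambda\,\psi_{K+1}(\tau)\Big|z+\frac\lambda Ba_0\Big|^2 .$$

Here $\lambda=N^{-c}$, where the integer $c=c(n,k)$ is large enough for Assumption 1 to hold with $M=1$. All coefficients are rational and can be computed in time $N^{O(1)}$. Set

$$\epsilon=\frac{\lambda^3}{128K^2B^2}.$$

Let $\tilde J(\sigma)$ be the cost obtained when each $\psi_i$ is replaced by zero outside $W_i$, in both the dynamics and $L$. By (18), $|J(0,\sigma)-\tilde J(\sigma)|\le N^{O(1)}e^{-N^2/9216}$ for every $\sigma$. This is at most $\epsilon$ for large $N$, because $1/\epsilon\le N^{O(1)}4^N$.

Suppose that (17) has a solution. The windows are more than $2h$ apart, and the first starts after time $h$. There is therefore a $1$-Lipschitz function $y$ with $y(0)=0$ and $y=\varsigma_ih$ on $W_i$, $i\le K$. This function gives zero modified cost. It is a uniform limit of piecewise-linear functions that start at zero and have slopes $\pm1$. Hence $\inf\tilde J=0$ and $J^*(0)\le\epsilon$.

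Suppose that (17) has no solution. For an arbitrary schedule, define $e_i\ge0$ by

$$e_i^2=\int_{W_i}\psi_i\,(y^2/h^2-1)^2\,dt,\qquad i\le K.$$

If some $e_i\ge1/(4KB)$, then $\tilde J\ge\lambda/(4KB)^2\ge8\epsilon$.

Otherwise, each $W_i$ with $i\le K$ contains a point where $|y^2/h^2-1|<1/4$, and hence $|y/h|>1/2$. The function $y/h$ varies by at most $1/2$ on $W_i$, so it has a constant sign $\varsigma_i$ there. Consequently $|y/h-\varsigma_i|\le|y^2/h^2-1|$ on $W_i$, and the Cauchy–Schwarz inequality gives

$$\Big|\int_{W_i}\psi_i\,\frac yh\,dt-\varsigma_i\Big|\le e_i<\frac1{4KB}.$$

On $W_{K+1}$, the vector $(B/\lambda)z+a_0$ of the modified system is thus within $1/4$, in the maximum norm, of the nonzero integer vector $a_0+\sum_i\varsigma_ia_i$. It follows that $\tilde J\ge9\lambda^3/(16B^2)\ge8\epsilon$. In both cases $J(0,\sigma)\ge7\epsilon$, so $J^*(0)\ge7\epsilon$.

An approximation of $J^*(0)$ to within $\epsilon$ therefore decides (17). Since $1/\epsilon=B^2N^{O(1)}$ and $B\le2T^{1/d}$, the assumed algorithm would solve Subset Sum in time $T^{2\Gamma/d}(K+\log T)^{O(1)}$. As $2\Gamma/d<1$, this contradicts Fact 3. ■

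To compare the two theorems, consider polynomial systems in $R^n$ with $m$ modes. Let $\Gamma^*(n,m)$ be the infimum of the exponents $\Gamma\ge0$ such that, for some $k\ge2$, a deterministic algorithm computes $J^*(0)$ to within $\epsilon$ in time $\epsilon^{-\Gamma}s^{O(1)}$ whenever Assumption 1 holds with $M=1$.

*Corollary 1:* Assume SETH and fix $m\ge2$. Then, as $n\to\infty$,

$$\frac n2-1\ \le\ \Gamma^*(n,m)\ \le\ \frac n2+O\Big(\frac n{\log n}\Big).$$

The upper bound does not require SETH.

*Proof:* The lower bound follows from Theorem 2 by repeating a mode. For the upper bound, let $n\ge m^4$ and apply Theorem 1(a) with $k=\lfloor\frac12\log_mn\rfloor$, so that $m^k\le\sqrt n$. Each evaluation of the data takes time polynomial in $s$ and $\log(1/\epsilon)$. ■

## V. Conclusions

For sufficiently smooth systems with a fixed number of modes, a globally $\epsilon$-optimal schedule can be computed with work $O(\epsilon^{-n/2-o(n)})$. Under SETH, the coefficient $1/2$ cannot be lowered. The upper bound allows sliding and chattering, because none of its estimates depends on the number of switchings in the competing schedules.

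Two questions remain open. One is whether the term of order $n/\log n$ can be replaced by a constant. The other is whether the coefficient $3/4$ can be reduced to $1/2$ when the data have only two derivatives, or when the number of modes is comparable to the dimension.
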